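# Beyond Local Convergence: Global Guarantees for Non-Orthogonal Joint Diagonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove global guarantees for Jacobi-like joint diagonalization by similarity, the computational step of moment matching in non-Gaussian, discrete and mixed canonical correlation analysis. On an arbitrary family of matrices, a shear-and-rotation algorithm comes within a polynomial factor of the global optimum after polynomially many sweeps. The matrices need not commute, and no eigenvalue gap or condition number enters the bound. For one matrix, the same analysis gives a global linear rate for Eberlein's method of 1962, including on defective matrices. The main tool is a version of Henrici's inequality in which the norm of the matrices is replaced by the norm of their off-diagonal part. We also prove stability to perturbation: for separated joint eigenvalues, the common eigenvectors are recovered with the optimal first-order worst-case error.

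## 1. Introduction

The norm-reducing method of Eberlein (1962) extends Jacobi's eigenvalue algorithm to non-symmetric matrices. It alternates two transformations of a coordinate plane. A shear moves the matrix towards normality, and a rotation moves it towards diagonality. Fu & Gao (2006), Iferroudjene et al. (2009) and Luciani & Albera (2010) adapted this scheme to several matrices, where it is called non-orthogonal joint diagonalization (NOJD).

Podosinnikova, Bach & Lacoste-Julien (2016) reduce estimation in their identifiable versions of canonical correlation analysis (CCA) to NOJD. They point out that neither convergence nor stability to perturbation had been established for these algorithms. There are three obstacles. The group of transformations is not compact, the optimum need not be attained, and the objective is not monotone along the iterations. Even for one matrix, the global convergence theorems we know of give no linear rate.

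This paper provides both guarantees. We first describe a *guided* form of NOJD (Section 2.1), since the classical form can stall on noiseless input. We then prove a *global rate and approximation guarantee* for it, and a *global linear rate for Eberlein's method* itself (Section 2.2). The proofs rest on *two inequalities* between normality and diagonality (Section 3). Finally, we prove *stability to perturbation* and apply it to CCA (Section 4).

**Global convergence.** Given any $P$ real matrices of size $K$, the algorithm reaches an off-diagonal norm within a factor $O(K^2\sqrt P)$ of the infimum over all invertible transformations. This holds with constant probability, up to an additive term that decays geometrically at a polynomial rate. To our knowledge, it is the first approximation guarantee for this problem on arbitrary input.

**A single matrix.** On every matrix with real spectrum, Eberlein's method with random pivots reduces the off-diagonal norm by a factor $\epsilon$ in $O(K^4\log(K/\epsilon))$ sweeps. With lexicographic pivots it converges linearly at a rate depending only on $K$. Complex spectra are handled by a random phase.

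**Stability.** After a regularized run, one sweep of classical NOJD gives the least-squares eigenvectors up to second order in the noise. No initial guess is needed.

## 2. Joint diagonalization by similarity

### 2.1. Extensions of Eberlein's method

**The problem.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$ and let $K\ge2$. Over $\mathbb R$, Hermitian and unitary mean symmetric and orthogonal. We view a family $\mathcal A=(A_1,\dots,A_P)$ of $K\times K$ matrices as one matrix with entries $a_{ij}\in\mathbb F^P$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The goal is to approach $\mathrm{Off}_*$, where

$$\mathrm{Off}(\mathcal A)=\sum_{i\ne j}|a_{ij}|^2,\qquad \mathrm{Off}_*=\inf_{Q\in GL_K(\mathbb F)}\mathrm{Off}(Q^{-1}\mathcal AQ).$$

Throughout, $c$ denotes an absolute constant and $c_K$ a constant depending only on $K$. Their values may change. We use the convention $0/0=0$, and arithmetic is exact.

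**Shears.** Put $C=(c_{ij})=\sum_k(A_k^*A_k-A_kA_k^*)$ and $[\mathcal A,X]=\mathcal AX-X\mathcal A$. For Hermitian $X$, define

$$b(X)=\operatorname{tr}(CX)=\langle\mathcal A,[\mathcal A,X]\rangle,\qquad h(X)=\|[\mathcal A,X]\|^2,\qquad s(X)=\frac{b(X)^2}{4h(X)}.$$

We call $s(X)$ the *score* of $X$. If the spectrum of $X$ lies in $\{-1,0,1\}$, the *shear generated by $X$* is

$$\mathcal A\mapsto e^{-yX}\mathcal Ae^{yX},\qquad \tanh y=-\frac{b(X)}{2h(X)}.\tag{1}$$

For a pivot $p<q$, let $X_{pq}=\omega e_pe_q^\top+\bar\omega e_qe_p^\top$, where $|\omega|=1$ and $c_{pq}=\omega|c_{pq}|$. With this generator, (1) is Eberlein's hyperbolic rotation. With the generator $e_pe_p^\top$, it is a diagonal scaling in the spirit of Osborne (1960).

**Classical NOJD.** At each pivot, the classical real algorithm applies the shear generated by $X_{pq}$ and then the plane rotation that minimizes $\mathrm{Off}$. Published variants differ in their choice of $y$ (Podosinnikova et al., 2016, Appendix F).

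This rotation rule can stall, as is known from the orthogonal case (Bunse-Gerstner et al., 1993). Put $u=(a_{pp}-a_{qq})/2$ and $v=(a_{pq}+a_{qp})/2$. The angle minimizes

$$|v\cos2\theta+u\sin2\theta|^2,\qquad |\theta|\le\pi/4.\tag{2}$$

Take $K=P=10$ and $A_k=f_kf_k^\top$ with $f_k=e_k-\frac15(1,\dots,1)^\top$. The $f_k$ are orthonormal, so $\mathrm{Off}_*=0$. However, $C=0$, and at every pivot $\langle u,v\rangle=0$ and $|u|^2=0.18>0.064=|v|^2$. Thus every shear and every rotation is the identity.

**Guided NOJD.** Fix a unit vector $w\in\mathbb F^P$, the *guide*. Let $H=H(\mathcal A)$ be the Hermitian part of $\sum_k\bar w_kA_k$.

> **Algorithm 1.** Repeat the following steps, accumulating the transformations in $Q$.
> 1. Choose a pivot $p<q$.
> 2. Apply the shear generated by whichever of $X_{pq}$, $e_pe_p^\top$, $e_qe_q^\top$ has the largest score.
> 3. Apply to the whole family the Jacobi rotation in the plane $(p,q)$, with $|\theta|\le\pi/4$, that annihilates $H_{pq}$.

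An iteration costs $O(KP)$ operations. A *sweep* consists of $m=K(K-1)/2$ iterations. Pivots are either *random* (independent and uniform) or *lexicographic*.

By *Eberlein's method* we mean the case $P=1$ with the generator always equal to $X_{pq}$, and with steps 2 and 3 in either fixed order. The guide then only multiplies the input by a phase.

**Related work.** Global convergence of Eberlein-type methods for one matrix was studied by Eberlein (1962), Veselić (1976), Hari (1982) and Begović Kovač & Perković (2024). Ruhe (1968) and, for a different Jacobi-type method, Begović Kovač et al. (2026) prove local quadratic convergence. Other algorithms for one matrix have better operation counts than ours. They rely on a bound on eigenvector conditioning or on a regularizing perturbation (Banks et al., 2021, 2023; Colbrook, 2026).

For several matrices, Li et al. (2018) prove convergence to stationary points in the orthogonal case. Akema et al. (2020) discuss the lack of guarantees for Jacobi-like NOJD and propose a low-rank approximation method instead. Random linear combinations, from which we take the guide, are analyzed by He & Kressner (2024) for symmetric matrices and by He et al. (2024) for non-symmetric ones. The latter is the closest work. It gives first-order error bounds for semisimple joint eigenvalues in terms of their conditioning, using an analogue of the quantity $\Gamma$ below.

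### 2.2. Convergence

Set $\nu=2$ if $\mathbb F=\mathbb R$ and $\nu=K$ if $\mathbb F=\mathbb C$. Theorem 3 attaches *reference points* $\lambda_1,\dots,\lambda_K\in\mathbb F^P$ to every input family. If the family is simultaneously triangularizable over $\mathbb F$, these are its joint eigenvalues and $\mathrm{Off}_*=0$. Let $\Gamma\in[1,\infty]$ be the least constant such that

$$|\lambda_i-\lambda_j|\le\Gamma\,|\operatorname{Re}\langle w,\lambda_i-\lambda_j\rangle|\quad\text{for all }i,j.\tag{3}$$

It depends on the directions of the differences and not on their lengths. Repeated points are allowed.

**Theorem 1.** *Let $\mathcal A$ be any family and let $\epsilon,\delta\in(0,1)$. A uniformly random guide satisfies $\Gamma\le K^2\sqrt P/\delta$ with probability at least $1-\delta$. For every guide with $\Gamma<\infty$, the family $\mathcal A^{(t)}$ produced by $t$ sweeps of Algorithm 1 satisfies*

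$$\mathbb E\,\mathrm{Off}(\mathcal A^{(t)})\le54\,\nu\,\Gamma^2\,\mathrm{Off}_*+\epsilon\,\mathrm{Off}(\mathcal A)\tag{4}$$

*in each of the following cases.*

*(a) The pivots are random and $t\ge cK^2\Gamma^2\big(K+\log(K\Gamma/\epsilon)\big)$. The summand $K$ can be omitted if $\mathrm{Off}_*=0$.*

*(b) The pivots are lexicographic and $t\ge c_K\Gamma^2\log(2\Gamma/\epsilon)$. In this case no expectation is needed.*

For one matrix, the algorithm needs no modification.

**Theorem 2.** *Let $A$ be a complex matrix, or a real matrix with real spectrum. Define $\Gamma$ from its eigenvalues, suppose $\Gamma<\infty$, and let $\epsilon\in(0,1)$. Eberlein's method satisfies $\mathbb E\,\mathrm{Off}(A^{(t)})\le\epsilon\,\mathrm{Off}(A)$ for*

$$t\ge cK^4\Gamma^2\log(K\Gamma/\epsilon)\ \ \text{(random pivots)},\qquad t\ge c_K\Gamma^2\log(2\Gamma/\epsilon)\ \ \text{(lexicographic pivots)}.$$

*Up to ordering, the diagonal of $A^{(t)}$ is within Euclidean distance $(1+\sqrt\nu)\,\mathrm{Off}(A^{(t)})^{1/2}$ of the eigenvalues of $A$.*

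If the spectrum is real and $w=1$, then $\Gamma=1$. The same rate then covers all such matrices, whatever their Jordan structure. Both theorems are proved in Appendices C and D. They remain true if (1) is replaced by exact minimization of the norm over $y$ whenever a minimizer exists.

## 3. The normality and diagonality measures

Shears decrease the norm of the family and rotations preserve it. The total decrease still available is

$$\Phi(\mathcal A)=\|\mathcal A\|^2-\inf_Q\|Q^{-1}\mathcal AQ\|^2.$$

For one complex matrix, this is the squared departure from normality of Henrici (1962). Section 3.1 shows that unitary transformations suffice once $\Phi$ is small. Section 3.2 shows that otherwise some shear makes substantial progress. Both use the bound

$$\Phi(\mathcal A)\le\nu\,\mathrm{Off}(\mathcal A).\tag{5}$$

Its complex case follows from a result of László (1994). We include a proof in Appendix B.1.

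### 3.1. From non-orthogonal to orthogonal diagonalization

Put $\eta=(1+\sqrt\nu)\,\mathrm{Off}_*^{1/2}$, so that $\eta^2\le3\nu\,\mathrm{Off}_*$.

**Theorem 3.** *For every family $\mathcal A$ there is a diagonal family $\Lambda$, with entries $\lambda_1,\dots,\lambda_K\in\mathbb F^P$, such that every $\mathcal B$ similar to $\mathcal A$ satisfies*

$$\min_{U\text{ unitary}}\|\mathcal B-U\Lambda U^*\|\le\Phi(\mathcal B)^{1/2}+\eta.\tag{6}$$

*If $\mathcal A$ is simultaneously triangularizable over $\mathbb F$, then $\eta=0$ and the $\lambda_i$ can be taken to be its joint eigenvalues.*

*Proof.* Let $\mathcal B'=Q^{-1}\mathcal BQ$, with polar decomposition $Q=e^{2X}U$, and put $\mathcal M=e^{-X}\mathcal Be^X$. Work in an orthonormal eigenbasis of $X$, with eigenvalues $x_i$. The $(i,j)$ entries of $\mathcal B$ and $U\mathcal B'U^*$ are those of $\mathcal M$ multiplied by $e^{x_i-x_j}$ and $e^{x_j-x_i}$, respectively. Their inner product is therefore $\|\mathcal M\|^2$. Since $\mathcal M$ is similar to $\mathcal B$,

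$$\|\mathcal B-U\mathcal B'U^*\|^2=\|\mathcal B\|^2+\|\mathcal B'\|^2-2\|\mathcal M\|^2\le\Phi(\mathcal B)+\Phi(\mathcal B').\tag{7}$$

By (5), the diagonal part $\mathcal D'$ of $\mathcal B'$ satisfies

$$\|\mathcal B-U\mathcal D'U^*\|\le\Phi(\mathcal B)^{1/2}+(1+\sqrt\nu)\,\mathrm{Off}(\mathcal B')^{1/2}.$$

Let $\mathcal B'$ run through a minimizing sequence for $\mathrm{Off}$. The last inequality shows that the diagonal parts are bounded, so a subsequence converges to some $\Lambda$. Compactness of the unitary group then gives (6) for each $\mathcal B$.

For a triangular family, diagonal scalings give a sequence with $\mathrm{Off}\to0$ and a constant diagonal. ∎

Inequality (7) is a quantitative form, for this action, of the uniqueness theorem of Kempf & Ness (1979). Over $\mathbb R$, Theorem 3 has a dimension-free consequence. For a family of minimal norm, the best orthogonal transformation attains $\mathrm{Off}\le6\,\mathrm{Off}_*$.

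### 3.2. A Henrici inequality at the off-diagonal scale

Eberlein bounds the gain of a shear from below by a multiple of $|c_{pq}|^2/\|A\|^2$. Together with Henrici's bound on $\Phi$ in terms of $\|C\|$, this gives a gain of order $\Phi^2/\|A\|^2$, up to powers of $K$. Such a gain yields only sublinear convergence. The general duality bounds of Bürgisser et al. (2019) are also normalized by the full norm.

For a linear rate, the denominator has to shrink with the error. Define

$$\sigma^2=\mathrm{Off}(\mathcal A),\qquad r_p=\sum_{j\ne p}\big(|a_{pj}|^2+|a_{jp}|^2\big),\qquad g_{pq}=\sqrt2\,\big(|a_{pp}-a_{qq}|+\sqrt{r_p+r_q}\big).$$

Splitting $\mathcal A$ into its diagonal and off-diagonal parts shows that

$$h(X)\le g_{pq}^2\quad\text{if $X$ is Hermitian, supported on }\{p,q\}^2\text{, and }\|X\|_{\rm op}\le1.\tag{8}$$

Also $h(e_pe_p^\top)=r_p$. Hence each term of

$$\Psi=\sum_{p<q}\frac{|c_{pq}|^2}{g_{pq}^2}+\sum_p\frac{c_{pp}^2}{4r_p}\tag{9}$$

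is at most the score of the corresponding generator.

**Theorem 4.** *Every family satisfies $\Phi^2\le169\,K^2\sigma^2\,\Psi$.*

The proof, in Appendix B.2, constructs a descent direction whose commutator with $\mathcal A$ is controlled. Such a direction has small entries wherever $|a_{pp}-a_{qq}|$ is large, which compensates for the weights $g_{pq}$. All scales of the spectrum are thus treated at once, without clustering eigenvalues.

## 4. Stability and estimation

A small value of $\mathrm{Off}$ does not by itself give accurate eigenvectors. An ill-conditioned scaling makes any triangular family almost diagonal. We prevent this by adding matrices to the family.

**The procedure.** Consider real input $\mathcal A=V(\Lambda+\mathcal E)V^{-1}$, where $V$ has unit columns and $\|\mathcal E\|\le\epsilon$. In this section $\Lambda$ is any diagonal family whose entries satisfy $\gamma=\min_{p\ne q}|\lambda_p-\lambda_q|>0$. Given only $\mathcal A$, $\epsilon$ and a failure probability $\delta$:

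1. Append the $K^2$ matrices $\epsilon\,e_ie_j^\top$ and run Algorithm 1 with a random guide and random pivots.
2. Discard the appended matrices and normalize the columns of $Q$.
3. Apply one lexicographic sweep of classical NOJD to $Q^{-1}\mathcal AQ$, updating $Q$.

The notation $O_{\rm poly}$ hides a fixed polynomial in $K$, $P$, $\|V^{-1}\|$, $\|\Lambda\|$, $1/\gamma$ and $1/\delta$.

**Theorem 5.** *Suppose $1/\epsilon$ exceeds a fixed polynomial in these parameters, and use $O_{\rm poly}(\log(1/\epsilon))$ sweeps in step 1, as specified in Appendix E. With probability at least $1-\delta$, after permuting and rescaling the columns of $Q$,*

$$V^{-1}Q=I+Z+O_{\rm poly}(\epsilon^2),\qquad Z_{pp}=0,\quad Z_{pq}=-\frac{\langle\mathcal E_{pq},\lambda_p-\lambda_q\rangle}{|\lambda_p-\lambda_q|^2}.$$

*In particular, $\|Z\|\le\|\mathcal E\|/\gamma$.*

Expansions of this kind are known for least-squares joint diagonalizers (Cardoso, 1994; Balda et al., 2017). What Theorem 5 adds is that a polynomial number of plane transformations attains this accuracy without initialization.

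The constant in $\|\mathcal E\|/\gamma$ cannot be improved. For a closest pair $(p,q)$ and $J=\pm(\epsilon/\gamma)e_pe_q^\top$, we have $\Lambda=(I+J)(\Lambda+[\Lambda,J])(I+J)^{-1}$ and $\|[\Lambda,J]\|=\epsilon$. So two eigenvector matrices at distance $2\epsilon/\gamma$ explain the same input.

**Comparison with the spectral algorithm.** Diagonalizing a single combination $\sum_kw_kA_k$ has first-order error $-\langle w,\mathcal E_{pq}\rangle/\langle w,\lambda_p-\lambda_q\rangle$. For uniform $w$, this is $Z_{pq}$ plus a Cauchy variable, unless $\mathcal E_{pq}$ is parallel to $\lambda_p-\lambda_q$. The joint sweep removes this heavy-tailed term.

**Application to CCA.** In the three models of Podosinnikova et al. (2016, Section 3.2), the generalized cross-covariances of the observation $x=[x_1;x_2]$ have the form $S(t)=D_1G(t)D_2^\top$ once known diagonal factors are removed. Here $D_1,D_2$ are the loading matrices, $G(t)$ is diagonal, and $G(0)$ is the covariance of the sources.

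**Corollary 6.** *Fix $\delta$ and processing points $t_1,\dots,t_P$. Assume that:*

- *$D_1$, $D_2$ and $G(0)$ have rank $K$;*
- *$\mathbb E[(1+|x|^4)e^{2t^\top x}]<\infty$ for $t=0,t_1,\dots,t_P$;*
- *the $K$ vectors $\big(G(t_k)_{ii}/G(0)_{ii}\big)_{k\le P}$ are distinct.*

*Apply the procedure with $\epsilon=N^{-1/3}$ to the whitened estimates from $N$ independent samples. It uses $O(\log N)$ sweeps. Outside an event of probability $\delta+o(1)$, it recovers $D_1$ and $D_2$, up to scaling and a joint permutation, with error $O_{\mathbb P}(N^{-1/2})$.*

## Conclusion

Joint diagonalization by shears and guided rotations has a global rate and a global approximation guarantee on every input, independent of gaps and conditioning. The same argument gives a global linear rate for Eberlein's method, and it supplies the missing algorithmic guarantee for moment matching in CCA. We have not optimized the exponents or analyzed rounding errors. For lexicographic pivots, our rate is uniform over inputs with a given $\Gamma$, but we do not show that it is polynomial in $K$.

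# Appendix

- Appendix A analyzes a single shear.
- Appendix B proves (5) and Theorem 4.
- Appendix C proves Theorems 1 and 2 for random pivots.
- Appendix D treats lexicographic pivots.
- Appendix E proves Theorem 5 and Corollary 6.

## A. One shear

**Lemma 7.** *Let $\mathcal A'$ result from the shear (1), and put $\Delta=\|\mathcal A\|^2-\|\mathcal A'\|^2$. Then*

$$\Delta\ge s(X),\qquad\|\mathcal A'-\mathcal A\|^2\le2\Delta.$$

*The same holds if $y$ minimizes the norm exactly.*

*Proof.* The map $\mathcal A\mapsto[\mathcal A,X]$ is self-adjoint, with eigenvalues $j\in\{-2,\dots,2\}$. Let $n_j$ be the squared norm of the $j$-th component of $\mathcal A$. The shear multiplies that component by $e^{jy}$, and

$$b=\sum_jjn_j,\qquad h=\sum_jj^2n_j.$$

Thus $|b|\le h$ and (1) is well defined. Changing the sign of $X$ if necessary, assume $t=\tanh y\in[0,\frac12]$.

Put $u=\cosh2y-1=2t^2/(1-t^2)$. Then $b\sinh2y=-2hu$. The difference

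$$e^{2jy}-1-j\sinh2y-j^2u$$

vanishes for $|j|\le1$ and equals $2u(e^{\pm2y}-1)$ for $j=\pm2$. Hence

$$-\Delta\le-2hu+hu+2un_2(e^{2y}-1).$$

Now $6n_2\le\sum_j(j^2+j)n_j=h(1-2t)$ and $e^{2y}-1\le4t$, so $2n_2(e^{2y}-1)\le h/6$. Therefore $\Delta\ge\frac56hu\ge ht^2=s(X)$. Moreover,

$$\|\mathcal A'-\mathcal A\|^2=-\Delta-2\sum_jn_j(e^{jy}-1)\le-\Delta-2yb\le-\Delta+2hu\le\tfrac75\Delta.$$

An exact minimizer gains at least as much and satisfies $\sum_jjn_je^{2jy}=0$. Multiply the inequality $(1-e^{-jy})^2\le e^{-2jy}-1+2jy$ by $n_je^{2jy}$ and sum over $j$. This gives $\|\mathcal A'-\mathcal A\|^2\le\Delta$. ∎

## B. The two measures

### B.1. Proof of (5)

For a real matrix, $\operatorname{tr}A^2$ is a similarity invariant that is at most $\|A\|^2$. Hence

$$\Phi\le\sum_k\big(\|A_k\|^2-\operatorname{tr}A_k^2\big)=\tfrac12\sum_k\|A_k-A_k^\top\|^2\le2\,\mathrm{Off}(\mathcal A).$$

Over $\mathbb C$, let $T_k$ be a Schur form of $A_k$. Superscripts $+$ and $-$ denote strictly upper and strictly lower parts. Schur's inequality gives $\Phi\le\sum_k\|T_k^+\|^2$.

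Write $T_k=M+F$, where $M$ is the diagonal part of $A_k$ expressed in the Schur basis. Then $M$ is normal, $\|F\|^2=\mathrm{Off}(A_k)$ and $M^-=-F^-$. Summing the traces of the leading principal blocks of $MM^*-M^*M=0$ gives

$$\sum_{i<j}(j-i)|M_{ij}|^2=\sum_{i<j}(j-i)|M_{ji}|^2.$$

Thus $\|M^+\|^2\le(K-1)\|M^-\|^2$, and

$$\|T_k^+\|\le\|F^+\|+\sqrt{K-1}\,\|F^-\|\le\sqrt K\,\|F\|.\qquad∎$$

### B.2. Proof of Theorem 4

The next lemma truncates the gaps of a near-optimal scaling, a device familiar from diameter bounds in matrix balancing. We need the additional commutator term on the left.

**Lemma 8.** *There is a Hermitian $Y$ with $\|Y\|_{\rm op}\le K/2$ and*

$$\Phi+\frac1K\|[\mathcal A,Y]\|^2\le2\operatorname{tr}(CY).\tag{10}$$

*Proof.* Fix $\Phi'<\Phi$. By polar decomposition, some Hermitian $X$ satisfies $\|\mathcal A\|^2-\|e^X\mathcal Ae^{-X}\|^2\ge\Phi'$. Work in an orthonormal eigenbasis of $X$, with eigenvalues $x_1\le\dots\le x_K$. Let $Y$ be diagonal in this basis, with

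$$y_{i+1}-y_i=\min(x_{i+1}-x_i,1),\qquad y_1=-y_K.$$

For $u=x_j-x_i$ and $v=y_j-y_i$, we claim that

$$1-e^{-2u}\le2v-v^2/K.$$

There are three cases.

- If $v\le0$, then $u\le v$, and $1-e^{-2u}\le1-e^{-2v}\le2v-2v^2$.
- If $0<v<1$, then $u=v$, and $e^{-2v}\ge(1-v)^2$.
- If $v\ge1$, then $1\le v\le2v-v^2/K$, since $v\le K$.

Multiplying by $|a_{ij}|^2$ and summing gives (10) with $\Phi'$ in place of $\Phi$. Let $\Phi'\uparrow\Phi$ and take a convergent subsequence of the bounded matrices $Y$. ∎

Return to the original basis. Put $z=\|[\mathcal A,Y]\|$, and let $\Psi_1$ and $\Psi_0$ be the first and second sums in (9). The diagonal part $\mathcal D$ of $\mathcal A$ satisfies $\|[\mathcal D,Y]\|\le z+K\sigma$. Since $\sum_pr_p=2\sigma^2$ and every row of $Y$ has norm at most $K/2$,

$$\Big(\sum_{p<q}g_{pq}^2|Y_{pq}|^2\Big)^{1/2}\le\|[\mathcal D,Y]\|+\Big(\sum_{p\ne q}(r_p+r_q)|Y_{pq}|^2\Big)^{1/2}\le z+2K\sigma.$$

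Cauchy–Schwarz gives $\sum_p|c_{pp}|\le2\sqrt2\,\sigma\sqrt{\Psi_0}$. Splitting $\operatorname{tr}(CY)$ in (10) into diagonal and off-diagonal terms therefore yields

$$\Phi+z^2/K\le2\sqrt2\,K\sigma\sqrt{\Psi_0}+4\sqrt{\Psi_1}\,(z+2K\sigma).$$

As $4z\sqrt{\Psi_1}\le z^2/K+4K\Psi_1$, we obtain

$$\Phi\le4K\Psi+9K\sigma\sqrt\Psi.$$

If $\Psi\le\sigma^2$, this is at most $13K\sigma\sqrt\Psi$. Otherwise (5) gives $\Phi\le K\sigma^2\le K\sigma\sqrt\Psi$. ∎

## C. Random pivots

### C.1. The guide

Identify $\mathbb F^P$ with $\mathbb R^n$, where $n\le2P$. For a fixed unit vector $v$ and uniform $w$, the standard bound for a spherical marginal is $\Pr(|\operatorname{Re}\langle w,v\rangle|\le s)\le s\sqrt n$. A union bound over the at most $m$ nonzero differences $\lambda_i-\lambda_j$, $i<j$, gives the first claim of Theorem 1.

Write $R=\mathrm{Off}(H)$.

**Lemma 9.** *Every family similar to the input satisfies $\sigma^2\le9\Gamma^2(R+\Phi+\eta^2)$.*

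*Proof.* By Theorem 3, the family is within $e=\sqrt\Phi+\eta$ of some $\mathcal N=U\Lambda U^*$. The off-diagonal mass in row $p$ of $\mathcal N$ is the variance of the $\lambda_i$ under the weights $|U_{pi}|^2$. Thus

$$\mathrm{Off}(\mathcal N)=\tfrac12\sum_{p,i,j}|U_{pi}|^2|U_{pj}|^2|\lambda_i-\lambda_j|^2.$$

The same formula holds for $H(\mathcal N)$ with $\operatorname{Re}\langle w,\lambda_i\rangle$ in place of $\lambda_i$. By (3), $\mathrm{Off}(\mathcal N)\le\Gamma^2\,\mathrm{Off}(H(\mathcal N))$. The map $H(\cdot)$ is a real-linear contraction, so

$$\sigma\le e+\Gamma(\sqrt R+e)\le\Gamma\big(\sqrt R+2\sqrt\Phi+2\eta\big).$$

Cauchy–Schwarz finishes the proof. ∎

### C.2. A recursion

**Lemma 10.** *Let $L_n\ge0$, with $L_0$ deterministic, satisfy*

$$\mathbb E[L_{n+1}\mid\text{past}]\le L_n-\frac{L_n^2}{\tau(L_n+a)},$$

*where $\tau>0$ and $a\ge0$. Then, for $\xi>0$, we have $\mathbb EL_n\le\xi$ whenever $n\ge\tau\big(a/\xi+\log(L_0/\xi)\big)$.*

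*Proof.* The function $x^2/(x+a)$ is convex, so $x_n=\mathbb EL_n$ satisfies the same recursion. The function $f(x)=\log x-a/x$ is increasing and concave, with $f'(x)=(x+a)/x^2$. Hence $f(x_{n+1})\le f(x_n)-1/\tau$ as long as $x_{n+1}>0$. If $x_n>\xi$, this gives $\log\xi-a/\xi<\log L_0-n/\tau$, contrary to the assumption on $n$. ∎

### C.3. Proof of Theorem 1(a)

We use the potential

$$L=10K\Phi+R.$$

Let $\rho_p=\sum_{j\ne p}|H_{pj}|^2$, so that $\sum_p\rho_p=R$. Let $\Delta_{pq}$ be the decrease of $\Phi$ if the pivot $(p,q)$ is chosen, and let $R_{pq}$ and $L_{pq}$ be the resulting values of $R$ and $L$.

The shear changes only rows and columns $p,q$ of $H$. By Lemma 7, the change has norm at most $\sqrt{2\Delta_{pq}}$. The off-diagonal mass of these rows and columns is at most $2(\rho_p+\rho_q)$. The rotation removes the pivot entries and preserves the total mass of the other off-diagonal entries. Hence

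$$\begin{aligned}R_{pq}&\le R-2|H_{pq}|^2+4\sqrt{(\rho_p+\rho_q)\Delta_{pq}}+2\Delta_{pq}\\&\le R-2|H_{pq}|^2+\frac{\rho_p+\rho_q}{2K}+9K\Delta_{pq}.\end{aligned}$$

This also holds if the rotation comes first. Summing over pivots gives

$$W:=\sum_{p<q}(L-L_{pq})\ge K\sum_{p<q}\Delta_{pq}+\frac R2.\tag{11}$$

By Lemma 7, $\Delta_{pq}$ is at least each of the three scores in step 2. Thus $\sum\Delta_{pq}\ge\max(\Psi_1,\Psi_0/2)\ge\Psi/3$. Theorem 4 and Lemma 9 now give

$$W\ge\frac{\Phi^2}{cK\Gamma^2(R+\Phi+\eta^2)}+\frac R2.\tag{12}$$

If $R\ge\Phi$, then $W\ge R/2\ge L/(22K)$. If $R<\Phi$, then $\Phi\ge L/(11K)$ and $K(R+\Phi+\eta^2)\le L+K\eta^2$. In both cases

$$W\ge\frac{L^2}{cK^2\Gamma^2(L+K\eta^2)}.$$

The expected decrease in one iteration is $W/m$. So Lemma 10 applies with $\tau=cmK^2\Gamma^2$ and $a=K\eta^2$. A diagonal input is trivial, so assume $\mathrm{Off}(\mathcal A)>0$ and take

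$$\xi=\eta^2+\frac{\epsilon\,\mathrm{Off}(\mathcal A)}{9\Gamma^2}.\tag{13}$$

By (5), $L_0\le11K^2\,\mathrm{Off}(\mathcal A)$. Also $a/\xi\le K$, and $a=0$ when $\mathrm{Off}_*=0$. After the stated number of sweeps, $\mathbb EL\le\xi$. Lemma 9 then gives

$$\mathbb E\sigma^2\le9\Gamma^2(\xi+\eta^2)=18\Gamma^2\eta^2+\epsilon\,\mathrm{Off}(\mathcal A),$$

which implies (4). ∎

### C.4. Proof of Theorem 2 for random pivots

Here $P=1$ and $\eta=0$. Inequality (11) still holds, but we must bound $\Psi$ without diagonal scalings. We have $c_{pp}=\sum_{j\ne p}(|a_{jp}|^2-|a_{pj}|^2)$ and $\big||a_{jp}|-|a_{pj}|\big|\le2|H_{pj}|$. Cauchy–Schwarz gives $c_{pp}^2\le8\rho_pr_p$, that is,

$$s(e_pe_p^\top)\le2\rho_p.\tag{14}$$

Thus $\Psi_0\le2R$. If the shear comes first, then $\Psi_1\le\sum\Delta_{pq}$.

If the rotation comes first, mark the quantities after it by tildes. Expressing $X_{pq}$ in the rotated basis gives

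$$2|c_{pq}|\le2|\tilde c_{pq}|+|\tilde c_{pp}|+|\tilde c_{qq}|.$$

The bound (8) applies to all three generators of the rotated basis. Lemma 7 and (14) therefore give

$$\frac{|c_{pq}|}{g_{pq}}\le\sqrt{\Delta_{pq}}+\sqrt{2\tilde\rho_p}+\sqrt{2\tilde\rho_q},\qquad\text{where }\tilde\rho_p+\tilde\rho_q\le\rho_p+\rho_q.$$

In either order, $\Psi\le3\sum\Delta_{pq}+6KR\le12KW$. Consequently $W\ge R/2$ and $W\ge\Phi^2/\big(cK^3\Gamma^2(R+\Phi)\big)$. The argument following (12) applies with $\tau$ larger by a factor $cK^2$.

For the eigenvalue bound, let $\mathcal D$ be the current diagonal part. By (5) and (6), some unitary $U$ satisfies

$$(1+\sqrt\nu)^2\sigma^2\ge\|\mathcal DU-U\Lambda\|^2=\sum_{p,i}|U_{pi}|^2|a_{pp}-\lambda_i|^2.$$

As in the Hoffman–Wielandt argument, the matrix $(|U_{pi}|^2)$ is a convex combination of permutation matrices. The right side is thus at least $\min_\pi\sum_p|a_{pp}-\lambda_{\pi(p)}|^2$. This does not depend on the pivot rule. ∎

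## D. Lexicographic pivots

We treat Theorem 1(b) and the remaining case of Theorem 2 together. Fix one sweep, and let $\mathcal A,C,\Phi,R$ refer to its start. Regard each rotation as a change of orthonormal basis, so that the operators themselves change only under shears.

Let $\Delta\le\Phi$ be the total decrease of the squared norm during the sweep. By Lemma 7 and Cauchy–Schwarz, the lengths of all shear displacements sum to at most $\mu=\sqrt{2m\Delta}$.

Let $\mathcal V_\ell$ be the real space of Hermitian operators supported on the $\ell$-th pivot plane. Let $\Pi_\ell$ be the orthogonal projection onto $\mathcal V_\ell^\perp$ within the Hermitian operators. In the current basis, it erases the $2\times2$ pivot block. Put $T=\Pi_m\cdots\Pi_1$.

**Step 1: $T$ contracts the Frobenius norm by a factor $\beta=\beta(K)<1$.** This is a form of the estimate of Henrici & Zimmermann (1968). The admissible sequences of rotations form a compact set, and $T$ is a product of orthogonal projections. So it suffices to show that a Hermitian form $M$ vanishing on every pivot plane is zero.

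This is clear for $K=2$. For $K>2$, let $f_1,\dots,f_K$ be the basis after the pivots $(1,2),\dots,(1,K)$. The remaining pivots form a lexicographic sweep on $f_2,\dots,f_K$. By induction, $M$ vanishes on $f_1^\perp$.

Let $u_q$ be the first basis vector just after the pivot $(1,q)$. That pivot plane is spanned by $u_q$ and $f_q$, so $M(u_q,f_q)=0$. The component of $u_q$ along $f_1$ is a product of cosines, hence nonzero. Therefore $M(f_1,f_q)=0$ for every $q\ge2$. Finally $M(f_1,f_1)=0$, because $f_1=u_K$.

**Step 2: the guide matrix.** The $\ell$-th rotation applies $\Pi_\ell$ to the off-diagonal part of $H$. The shears add terms of total norm at most $\mu$. Hence $\mathrm{Off}(H)\le(\sqrt R+\mu)^2$ throughout the sweep, and at its end

$$R_{\rm end}\le(\beta\sqrt R+\mu)^2\le\beta R+\frac{2m\Delta}{1-\beta}.\tag{15}$$

**Step 3: an adapted norm.** Put $\zeta^2=c_K\Gamma^2(R+\Phi+\eta^2)$. By Step 2 and Lemma 9, we can choose $c_K$ so that $\zeta^2$ bounds $\mu^2$, $\Delta+R$, and every value of $\mathrm{Off}$ during the sweep. If $\zeta=0$, the family stays diagonal. Otherwise define the Euclidean norm

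$$\|X\|_\star^2=\|[\mathcal A,X]\|^2+\zeta^2\|X\|^2.$$

Let $\mathcal A'$ be the family just before the $\ell$-th shear, and let $\mathcal D'$ be its diagonal part in the current basis. Since $\|\mathcal A-\mathcal D'\|\le2\zeta$, the norm $\|X\|_\star$ is within a factor $5$ of

$$\Big(\sum_{i,j}\big(|a'_{ii}-a'_{jj}|^2+\zeta^2\big)|X_{ij}|^2\Big)^{1/2}.\tag{16}$$

Both $\Pi_\ell$ and $I-\Pi_\ell$ are contractions for (16). They therefore have norm at most $25$ for $\|\cdot\|_\star$.

In this norm, all singular values of $I-T$ are at most $1+25^m$. Their product is $|\det(I-T)|$, which does not depend on the norm and is at least $(1-\beta)^{K^2}$ by Step 1. Thus $(I-T)^{-1}$ has norm at most $c_K$ for $\|\cdot\|_\star$.

It follows that every Hermitian $Y$ decomposes as $Y=\sum_\ell X_\ell$, where

$$X_\ell=(I-\Pi_\ell)\Pi_{\ell-1}\cdots\Pi_1(I-T)^{-1}Y\in\mathcal V_\ell,\qquad\|X_\ell\|_\star\le c_K\|Y\|_\star.\tag{17}$$

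**Step 4: a bound on $\Phi$.** Just before the $\ell$-th shear, all three scores are at most $c_K(\Delta+R)$. For Algorithm 1 this follows from Lemma 7. For Eberlein's method, use (14) and Step 2 for the two diagonal scores.

Let $C'$ be the matrix $C$ of $\mathcal A'$. By (8) and (16), every $X\in\mathcal V_\ell$ satisfies

$$|\operatorname{tr}(C'X)|\le c_K\sqrt{\Delta+R}\,\|X\|_\star.$$

Put $\mathcal Z=\mathcal A'-\mathcal A$, so that $\|\mathcal Z\|\le\mu\le\zeta$. Self-adjointness of $[\cdot,X]$ gives

$$|\operatorname{tr}((C'-C)X)|=\big|2\operatorname{Re}\langle\mathcal Z,[\mathcal A,X]\rangle+\langle\mathcal Z,[\mathcal Z,X]\rangle\big|\le4\mu\|X\|_\star.$$

By (17), $|\operatorname{tr}(CY)|\le c_K\sqrt{\Delta+R}\,\|Y\|_\star$ for every Hermitian $Y$. For the matrix $Y$ of Lemma 8, with $z=\|[\mathcal A,Y]\|$, this yields

$$\Phi+z^2/K\le c_K\sqrt{\Delta+R}\,(z+\zeta).$$

Absorb the term containing $z$ into $z^2/K$ and use $\Delta+R\le\zeta^2$. We obtain

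$$\Phi^2\le c_K\Gamma^2(R+\Phi+\eta^2)(\Delta+R).\tag{18}$$

**Step 5: the rate.** Let $L=\big(1+\frac{2m}{1-\beta}\big)\Phi+R$. By (15), (18) and $R^2\le LR$,

$$L-L_{\rm end}\ge(1-\beta)(\Delta+R)\ge\frac{L^2}{c_K\Gamma^2(L+\eta^2)}.$$

Apply Lemma 10 to whole sweeps, with $a=\eta^2$ and $\xi$ as in (13). Here $a/\xi\le1$, and by (5) the initial potential is at most $c_K$ times the initial value of $\mathrm{Off}$. Lemma 9 gives (4) as before. ∎

## E. Stability

### E.1. Proof of Theorem 5

In this proof, $O$ means $O_{\rm poly}$.

**The regularized run.** Conjugating by $V$ shows that the augmented family has $\mathrm{Off}_*=O(\epsilon^2)$. Let $\mathrm{Off}_0=O(1)$ be its initial value of $\mathrm{Off}$. Run the number of sweeps in Theorem 1(a), with accuracy $\epsilon^2/(1+\mathrm{Off}_0)$ and with $\Gamma$ replaced by its bound $2K^2\sqrt{P+K^2}/\delta$. By Markov's inequality, with probability at least $1-\delta$ the output satisfies

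$$\mathrm{Off}(Q^{-1}\mathcal AQ)+\epsilon^2\sum_{p\ne q}\alpha_p^2\beta_q^2=O(\epsilon^2).$$

Here $\alpha_p$ is the norm of row $p$ of $Q^{-1}$, and $\beta_q$ is the norm of column $q$ of $Q$. So $\alpha_p\beta_q=O(1)$ for $p\ne q$. Since $\alpha_q\beta_q\ge1$, also

$$\alpha_p\beta_p\le(\alpha_p\beta_q)(\alpha_q\beta_p)=O(1).$$

Thus $\|Q\|\,\|Q^{-1}\|=O(1)$. After normalizing the columns, $Q^{-1}=O(1)$ and $Q^{-1}\mathcal AQ=\mathcal D+O(\epsilon)$, where $\mathcal D$ is diagonal with entries $d_p$.

Put $M=V^{-1}Q$. Then $\Lambda M-M\mathcal D=O(\epsilon)$, that is,

$$|M_{ip}|\,|\lambda_i-d_p|=O(\epsilon).$$

For each $p$, at most one index $i$ has $|\lambda_i-d_p|<\gamma/2$. So all entries of a column of $M$, except at most one, are $O(\epsilon)$. Since $V$ and $Q$ have unit columns, that entry exists and equals $\pm1+O(\epsilon)$. Since $M^{-1}=O(1)$, these entries lie in distinct rows. After relabeling the columns of $V$ and changing their signs, $M=I+Z_0$ with $Z_0=O(\epsilon)$.

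**The final sweep.** Suppose that $M=I+Z'$ before the pivot $(p,q)$, with $\|Z'\|\le\zeta:=2(\|Z_0\|+\|Z\|+\epsilon)$. Put $d=\lambda_p-\lambda_q$. Expanding $M^{-1}(\Lambda+\mathcal E)M$ gives

$$a_{pq}=\mathcal E_{pq}+Z'_{pq}d+O(\zeta^2),\qquad a_{qp}=\mathcal E_{qp}-Z'_{qp}d+O(\zeta^2),\qquad a_{pp}-a_{qq}=d+O(\zeta).$$

The sign of the generator does not affect the shear, so take $X=e_pe_q^\top+e_qe_p^\top$. Then $c_{pq}=\langle d,a_{pq}-a_{qp}\rangle+O(\zeta^2)$ and $h(X)=2|d|^2+O(\zeta)$. Hence

$$y=-\frac{\langle d,a_{pq}-a_{qp}\rangle}{2|d|^2}+O(\zeta^2).$$

The shear changes $a_{pq}+a_{qp}$ only by $O(\zeta^2)$. The minimizer of (2) is the small root of $\tan4\theta=-2\langle u,v\rangle/(|u|^2-|v|^2)$, so

$$\theta=-\frac{\langle d,a_{pq}+a_{qp}\rangle}{2|d|^2}+O(\zeta^2).$$

Up to an error $O(\zeta^2)$ in norm, the iteration adds $y+\theta$ to $Z'_{pq}$, adds $y-\theta$ to $Z'_{qp}$, and changes nothing else. By the displayed formulas, this replaces these two entries by $Z_{pq}$ and $Z_{qp}$.

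The error bound is the same at every pivot. Inductively,

$$\|Z'\|\le\|Z_0\|+\|Z\|+m\,O(\zeta^2)\le\zeta$$

throughout the sweep, because $\zeta=O(\epsilon)$ is small enough. At the end, $M=I+\operatorname{diag}(Z_0)+Z+O(\epsilon^2)$. Dividing each column by its diagonal entry proves the theorem. ∎

### E.2. Proof of Corollary 6

The moment assumption gives $\hat S(t)=S(t)+O_{\mathbb P}(N^{-1/2})$ at $t=0,t_1,\dots,t_P$. Let $W_1,W_2$ be the whitening matrices obtained from the rank-$K$ singular value decomposition of $\hat S(0)$. They are $O_{\mathbb P}(1)$ and satisfy $W_1\hat S(0)W_2^\top=I$.

Put $V=W_1D_1$. Then $V\,G(0)D_2^\top W_2^\top=I+O_{\mathbb P}(N^{-1/2})$. Hence $V^{-1}=O_{\mathbb P}(1)$ and

$$W_1\hat S(t_k)W_2^\top=V\,G(t_k)G(0)^{-1}\,V^{-1}+O_{\mathbb P}(N^{-1/2}).$$

After normalizing the columns of $V$, Theorem 5 applies with probability tending to one. Its error is

$$O_{\mathbb P}(N^{-1/2})+O_{\mathbb P}(N^{-2/3})=O_{\mathbb P}(N^{-1/2}).$$

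So $V^{-1}Q$ is within this distance of a scaled permutation matrix, which is $O_{\mathbb P}(1)$ together with its inverse. The estimators

$$\hat D_1=\hat S(0)W_2^\top Q,\qquad\hat D_2=\hat S(0)^\top W_1^\top Q^{-\top}$$

equal $D_1(V^{-1}Q)$ and $D_2G(0)(V^{-1}Q)^{-\top}$, respectively, up to $O_{\mathbb P}(N^{-1/2})$. This proves the claim. ∎
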